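\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,multicol}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Property}{Property}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}

\title{NestCert: Optimal Post-deployment Patch Robustness Certification for Any Number of Patches via Nested Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A post-deployment certificate vouches for the label of an input that may already carry an adversarial patch. MRCert, the state-of-the-art masking-based defender for this task, demands unanimous predictions under three or four masks, and its guarantee is proved for at most two patches. We present NestCert, which applies double masking to the output of double masking. For every budget $N$, it assigns each input a certified number of patches, which one more patch can lower by at most one. At $N=2$ it uses only the mutants available to MRCert and strictly weakens the conditions of both of MRCert's certification theorems. We also prove that NestCert is optimal. When each mask ablates a pixel of its own, as in coarse mask grids, no black-box defender can add a single certificate to those of NestCert without losing another. Moreover, among the samples that PatchCleanser certifies, NestCert gives up exactly those that every black-box defender with MRCert's round-trip guarantee must give up. A variant has a corresponding property for arbitrary covering mask sets.
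\end{abstract}

\section{Introduction}
An adversarial patch overwrites a small region of an image in order to mislead a classifier, and it can be printed and placed in a physical scene \cite{brown}. Certified recovery defends against such attacks with a proof that no admissible patch changes the returned label \cite{levine,pc}. A deployed system needs more than a proof about clean test images. It does not know whether its input has been attacked, so it needs a certificate that it can compute from the attacked input itself \cite{yatsura}.

Zhou et al.\ \cite{mrcert} recently obtained the first masking-based defender of this kind, MRCert. It certifies an input against one patch if, after one suitable mask, no three further masks change the prediction. If no four masks change the prediction on a benign sample, then all its patched neighbors are certified as well, which is called round-trip certification.

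This guarantee has a price. PatchCleanser \cite{pc} and PatchCURE \cite{cure} need agreement under only two masks. On ImageNet with 32-pixel patches, \cite{mrcert} reports a certified accuracy of 53.4\% for PatchCURE and 39.5\% for MRCert. It has not been known which of the lost certificates really have to be lost. An extension to $N$ patches is also sketched in \cite{mrcert}, with its proof left open.

We settle both matters with NestCert. The double-masking rule of PatchCleanser turns one classifier into another, so it can be applied repeatedly. NestCert recovers the label with $N$ nested rounds. To certify against $r$ patches, it checks agreement among the predictions of the classifier obtained after $N-r$ rounds. The base model itself may disagree on many mutants.

Our contribution has three parts. (1) We prove post-deployment certification for every $N$ and every covering mask set (Thm.~\ref{thm:sound}). (2) We show that every certificate of MRCert is retained, and that its proposed $N$-patch conditions also suffice for NestCert (Thm.~\ref{thm:dom}). (3) We prove matching impossibility results, sample by sample, against defenders that may use any recovery function and may query the model on any images (Thms.~\ref{thm:opt} and~\ref{thm:general}). All results are theoretical; we report no new experiments.

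\section{Preliminaries}
The following symbols recur throughout.
\begin{multicols}{2}
\begin{itemize}[nosep,leftmargin=*]
\item $x,u$: samples, benign or not
\item $f$: the base model
\item $g$: the label recovery function
\item $N$: the patch budget
\item $\PP$: the set of patch regions
\item $\M$: a covering set of $n$ masks
\item $x_S$: $x$ with the masks in $S$ applied
\item $\A^r(x)$: samples within $r$ patches of $x$
\end{itemize}
\end{multicols}

\subsection{Patch Attacks and Certified Recovery}
A base model is any function $f:\mathcal X\to\mathcal Y$, where $\mathcal X=[0,1]^{w\times h}$ and $|\mathcal Y|\ge2$. A patch region $p\in\PP$ is a set of pixels. The set $\A^r(x)$ consists of the samples that agree with $x$ outside some union of $r$ patch regions. Thus $\A^0(x)=\{x\}$, and $x\in\A(x):=\A^1(x)$.

A \textbf{certificate} $(y,r)$ at $x$, with $r\ge1$, asserts that $g(x')=y$ for all $x'\in\A^r(x)$. We call $r$ its radius. Issuing $(y,r)$ counts as issuing $(y,r')$ for all $1\le r'\le r$.

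A \textbf{black-box defender} has two components. The first is a recovery function, which may depend on $f$ in any way. The second is a deterministic certification procedure. Given $x$, it evaluates $f$ on finitely many adaptively chosen images, and then either issues a certificate or declines. Its certificates must be true for every $f$. PatchCleanser, MRCert and derandomized smoothing \cite{levine} are all black-box defenders. A defender \textbf{keeps} a family of certificates if it issues all of them, for every base model and every sample.

\subsection{Post-deployment Robustness Certificate}
Suppose that a received input $\hat x$ lies in $\A^r(x)$ for an unknown benign $x$. Then $x\in\A^r(\hat x)$, so a certificate $(y,r)$ at $\hat x$ proves $g(x)=y$ \cite{yatsura}. A sample is \textbf{round-trip certified} if it and all its patched neighbors receive certificates. This forces $g$ to be constant on $\A^2(x)$. Hence any limit on certificates of radius two is also a limit on round-trip certificates.

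\subsection{Masking-Based Certified Recovery}
A mask sets a fixed set of pixels to zero. We assume that $\M$ is \textbf{covering}: each patch region is entirely ablated by some mask. For $S\subseteq\M$, the image $x_S$ is a \textbf{mutant} of order $|S|$. Note that $x_\emptyset=x$ and $(x_S)_R=x_{S\cup R}$. We abbreviate $x_{\{m,e\}}$ to $x_{me}$, and similarly for other lists of masks; repetitions in a list have no effect.

We assume $n\ge2N+1$. This costs no generality, since listing a mask several times does not alter any of the conditions recalled below.

A sample $x$ is \textbf{$k$-consistent} with $y$ if $f(x_S)=y$ whenever $|S|\le k$. PatchCleanser issues $(y,1)$ on 2-consistent samples \cite[Thm.~1]{pc}. With a different recovery function, it issues $(y,N)$ on $2N$-consistent samples \cite[\S5.1]{pc}. The two theorems of \cite{mrcert} provide, for a single recovery function, the following certificates.
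\begin{itemize}[nosep,leftmargin=3.2em]
\item[(M1)] If $x_m$ is 3-consistent with $y$ for some $m\in\M$, then $x$ receives $(y,1)$.
\item[(M2)] If $x$ is 4-consistent with $y$, then $x$ is round-trip certified and receives $(y,2)$.
\end{itemize}
Theorem~1 of \cite{mrcert} separately lists the case where $x$ itself is 3-consistent. That case is contained in (M1).

\paragraph{Private pixels.}
Some impossibility results below assume that $\M$ has \textbf{private pixels}: each mask ablates a pixel that lies in a patch region and is ablated by no other mask. Coarse grids in the style of \cite{pc} have this property. For square patches of side $\ell$, split the possible starting coordinates on each axis into consecutive blocks of at least $\ell$ values. For each pair of blocks, take the mask that ablates the union of the corresponding patches. If a block starts at $a$, only patches from that block reach the coordinate $a+\ell-1$, which gives a private pixel. On $224\times224$ images, this allows a $6\times6$ grid for every $\ell\le32$.

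\section{Motivation and Challenges}
Ideally, one defender would combine PatchCleanser's one-patch certificates with MRCert's round-trip guarantee. This is impossible, even with full access to the model.

\begin{Property}[Conflict between the two guarantees]\label{prop:conflict}
Let $\M$ have private pixels. There is a base model for which no recovery function satisfies both $(y,1)$ at every sample 2-consistent with $y$ and $(y,2)$ at every sample 4-consistent with $y$, for all labels $y$.
\end{Property}

\noindent\textit{Idea of proof.} A 2-consistent sample and a 4-consistent sample with different labels can be only three patches apart. Their certified neighborhoods then meet. Appendix~\ref{app:proof} gives the construction.

\medskip
So some 2-consistent samples must be given up. MRCert gives up every one that has a dissenting mutant of order at most four containing each mask, whether or not a conflict arises. The challenge is to decline only when there is a conflict. Conflicts can arise between any two radii, and one recovery function must honor all the certificates that remain.

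\section{Methodology}
\subsection{Overview of NestCert}
Fix a budget $N\ge1$; the setting of MRCert is $N=2$. Fig.~\ref{fig:def} defines NestCert. It builds classifiers $f_0,\dots,f_{N-1}$, a recovery function $g$, and conditions $c_1,\dots,c_N$. It issues $(y,r)$ at $x$ exactly when $c_r(x,y)$ holds.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\linewidth}
\vspace{-1ex}
\begin{align}
f_0&:=f,\qquad
f_k(u):=\begin{cases}
y&\text{if }\exists m\in\M\ \forall e\in\M,\ f_{k-1}(u_{me})=y,\\
f(u)&\text{if there is no such }y,
\end{cases}\label{eq:fk}\\[1ex]
g(x)&:=\begin{cases}
y&\text{if }\exists m\in\M\ \forall e\in\M\setminus\{m\},\ f_{N-1}(x_{me})=y,\\
f(x)&\text{if there is no such }y,
\end{cases}\label{eq:g}\\[1ex]
c_r(x,y)&:=\big[\,f_{N-r}(x_S)=y\text{ for all }S\subseteq\M\text{ with }r<|S|\le2r\,\big],\quad 1\le r\le N.\label{eq:c}
\end{align}
\end{minipage}}
\caption{Nested classifiers, recovery function and certification conditions of NestCert.}
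\label{fig:def}
\end{figure}

A mask $m$ as in the first line of \eqref{eq:fk} is a \textbf{$k$-witness} for $y$ at $u$. The definition is unambiguous: if $m$ and $m'$ are $k$-witnesses for $y$ and $y'$, both labels equal $f_{k-1}(u_{mm'})$. The same argument applies to \eqref{eq:g} when $m\ne m'$; when $m=m'$, use any $e\ne m$.

The test in one round is the double-masking test of \cite{pc}, and the idea of testing mutants of mutants for post-deployment certification comes from \cite{mrcert}. What we add is to feed each round the \emph{recovered labels} of the previous round, and to certify on those labels.

Only the values $f_k(x_S)$ with $|S|\le2(N-k)$ are needed. So NestCert evaluates $f$ only on mutants of order at most $2N$, and then performs $O(n^{2N})$ table lookups. For $N=2$, these are the mutants on which MRCert is defined.

\subsection{Nested Label Recovery Function}
One can read \eqref{eq:fk} as a game. In each round, a proponent of $y$ places a mask $m$ and an opponent answers with a mask $e$. The proponent can always follow a list of masks fixed in advance.

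\begin{lem}[Recovery along a fixed list]\label{lem:list}
Let $u$ be a sample and $k\ge0$.
\begin{enumerate}[nosep,label=(\roman*)]
\item $f_k(u)=f(u_R)$ for some $R\subseteq\M$ with $|R|\le k$.
\item Let $0\le t\le k$ and $W=\{m_1,\dots,m_t\}$, where the $m_i$ need not be distinct. If $f_{k-t}(u_{W\cup R})=y$ whenever $|R|\le t$, then $f_k(u)=y$.
\end{enumerate}
\end{lem}

The key to optimality is a converse. Call a mask $m$ \textbf{essential} for $y$ at $u$ if $f(u_R)\ne y$ whenever $m\notin R$. This describes a worst-case patch that only $m$ removes. The proponent might hope to gain by postponing such a mask and reacting to the opponent. The next lemma shows that there is no gain.

\begin{lem}[Essential masks can be placed first]\label{lem:exchange}
Let $W$ be a set of $t$ distinct masks, each essential for $y$ at $u$. If $f_k(u)=y$, then $t\le k$, and $f_{k-t}(u_{W\cup R})=y$ whenever $|R|\le t$.
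\end{lem}

\subsection{Post-deployment Certification and Round-trip Certification}
Each added patch is absorbed by one round of nesting. The same condition therefore serves benign and patched inputs. Write $c_0(x,y)$ for the statement $g(x)=y$.

\begin{thm}[Certification of samples]\label{thm:sound}
Let $1\le r\le N$ and let $x$ be any sample. If $c_r(x,y)$ holds, then $c_{r-s}(x',y)$ holds for all $0\le s\le r$ and all $x'\in\A^s(x)$. In particular, $g=y$ on $\A^r(x)$, and $x$ is round-trip certified if $r\ge2$.
\end{thm}

Taking $x'=x$ shows that $c_r$ implies $c_{r-1}$. So NestCert is a black-box defender in the sense of \S2.1. Next, we show that unanimity conditions are special cases of \eqref{eq:c}.

\begin{thm}[Retention of unanimity certificates]\label{thm:dom}
Let $W\subseteq\M$ and $r\ge1$ satisfy $|W|+r\le N$. If $x_W$ is $(N+r)$-consistent with $y$, then $c_r(x,y)$ holds.
\end{thm}

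For $N=2$, the choice $(|W|,r)=(1,1)$ gives (M1), and $(0,2)$ gives (M2). For general $N$, the choices $r=1$ and $r=N$ give the certification and round-trip conditions proposed without proof in the appendix of \cite{mrcert}. The choice $r=N$ also gives PatchCleanser's $N$-patch certificate. The choice $r=2$ shows that $N+2$ masks suffice for round-trip certification, where that sketch asks for $2N$.

NestCert goes well beyond unanimity. Call a set $W$ of $2N-1$ masks a \textbf{blocker} of $y$ at $x$ if there is a single label $z\ne y$ with $f(x_{W\cup\{e\}})=z$ for every $e\in\M$.

\begin{lem}[Certification despite dissent]\label{lem:block}
Let $N\ge2$ and let $x$ be $(2N-2)$-consistent with $y$. Then $c_{N-1}(x,y)$ holds if and only if $y$ has no blocker at $x$.
\end{lem}

For $N=2$, a 2-consistent sample therefore loses its one-patch certificate only if some third-order mutant \emph{and all its $n-3$ fourth-order extensions} receive \emph{the same} wrong label.

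\subsection{Optimality of the Certificates}
A certification procedure never sees how $f$ reacts to patch contents that it has not queried. It must therefore allow for the following rival sample.

\begin{lem}[An unseen rival]\label{lem:rival}
Suppose a black-box defender issues $(y,r)$ at $x$ under $f$. Let $b\ge1$, let $z\ne y$, and let $Z$ be a set of pixels contained in a union of $r+b$ patch regions. Then there are a model $f^*$ and a sample $x^*$ such that, for all $U\subseteq\M$,
\begin{equation}\label{eq:rival}
f^*(x^*_U)=\begin{cases}f(x_U)&\text{if the masks in $U$ together ablate all of $Z$,}\\ z&\text{otherwise,}\end{cases}
\end{equation}
and the defender does not issue $(z,b)$ at $x^*$ under $f^*$.
\end{lem}

Using Lemma~\ref{lem:exchange}, we show that whenever NestCert declines a certificate, it certifies such a rival. This yields our main result.

\begin{thm}[Optimality]\label{thm:opt}
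Let $\M$ have private pixels, and let $D$ be a black-box defender.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $D$ keeps the certificates of NestCert, then it issues no other certificate, for any model, sample, label or radius.
\item Suppose that, for all $y$ and $1\le b\le N$, $D$ keeps the certificates $(y,b)$ at samples $(N+b)$-consistent with $y$. Then every certificate of radius $N$ issued by $D$ is also issued by NestCert.
\item Let $N\ge2$. Suppose that, for all $y$, $D$ keeps the certificates $(y,N)$ at samples $2N$-consistent with $y$. If $D$ issues $(y,N-1)$ at a sample that is $(2N-2)$-consistent with $y$, then so does NestCert.
\end{enumerate}
\end{thm}

Part (a) says that no black-box defender strictly dominates NestCert. Parts (b) and (c) compare NestCert with defenders that need only keep the earlier guarantees. Take $N=2$. By (b), NestCert has the largest set of round-trip certificates among all black-box defenders that keep (M1) and (M2). By (c), it retains the largest set of PatchCleanser's certificates among all those that keep (M2).

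Densely overlapping masks, such as sliding windows with stride one, lack private pixels. Thms.~\ref{thm:sound} and~\ref{thm:dom} and Lemma~\ref{lem:block} still apply to them. A variant that takes the overlaps into account also gives a counterpart of part (c).

\begin{thm}[Arbitrary covering mask sets]\label{thm:general}
Let $N=2$ and let $\M$ be any covering mask set. There is a black-box defender $\widetilde D$ that queries only mutants of order at most four, satisfies (M1) and (M2), and has the following property. If $x$ is 2-consistent with $y$, and some black-box defender that keeps (M1) issues $(y,1)$ at $x$, then $\widetilde D$ issues $(y,1)$ at $x$.
\end{thm}

Appendix~\ref{app:general} constructs $\widetilde D$ and proves Thm.~\ref{thm:general}. All other proofs are in Appendix~\ref{app:proof}.

\section{Evaluation}
We compare the defenders analytically, for $N=2$ and with a shared base model and mask set. Table~\ref{tab:cmp} lists their conditions.

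\begin{table}[ht]
\centering\small
\caption{Certification conditions. MRCert and NestCert have budget $N=2$.}\label{tab:cmp}
\begin{tabular}{lll}
\toprule
Defender & One-patch certificate & Round-trip certificate\\
\midrule
PatchCleanser, PatchCURE & $f$ is unanimous on orders 1--2 & none\\
MRCert & some $x_m$ is 3-consistent & $f$ is unanimous on orders 0--4\\
NestCert & $f_1$ is unanimous on order 2 & $f$ is unanimous on orders 3--4\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{RQ1: Can NestCert have lower certified accuracy than MRCert?}
No. By Thm.~\ref{thm:dom}, it issues each certificate of MRCert with the same label. On every set of benign or attacked samples, its certified, adversarial certified and round-trip certified accuracies are thus at least those of MRCert.

\subsection*{RQ2: How large can the improvement be?}
Suppose $\M$ has private pixels and $x$ is nonzero on them. The mutants of $x$ are then distinct images, so every assignment of labels to them comes from some base model. For example, let only the first-order mutants be mislabeled. Then MRCert and PatchCleanser issue nothing, while NestCert issues a round-trip certificate. So both (M1) and (M2) are strictly improved.

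The next property concerns errors at the higher orders, which are the source of MRCert's loss against PatchCleanser.

\begin{Property}[Separation under independent errors]\label{prop:random}
Let $x$ be 2-consistent with $y$. Let each mutant of order three or four independently receive a label other than $y$ with probability $\varepsilon$. Then MRCert certifies $x$ with probability at most $n(1-\varepsilon)^{\binom n3}$, whereas NestCert issues $(y,1)$ with probability at least $1-\binom n3\varepsilon^{\,n-2}$.
\end{Property}

For fixed $0<\varepsilon<1$, these probabilities tend to $0$ and $1$ as $n$ grows. For $n=36$ and $0.01\le\varepsilon\le0.5$, the first is below $10^{-29}$ and the second exceeds $1-10^{-6}$.

\subsection*{Summary and discussion}
Errors of real models are correlated, so Property~\ref{prop:random} is a separation and not a forecast. How much of the gap between MRCert and PatchCURE can be closed on a given dataset depends on how often blockers occur, and we have not measured this. We expect the gain in round-trip accuracy to be small, and under its hypotheses Thm.~\ref{thm:opt}(b) shows that no larger gain is available.

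On inputs that MRCert does not certify, the two recovery functions may differ, so we make no claim about clean accuracy. NestCert also lacks MRCert's early exit after the second-order mutants. Finally, optimality concerns black-box defenders. It does not cover certifiers that exploit the weights or architecture of $f$, and it does not exclude incomparable defenders such as smoothing.

\section{Related Work}
Certified patch defenses began with interval bound propagation \cite{chiang} and scaled up through derandomized smoothing \cite{levine}. Masking was used for detection in Minority Reports \cite{mccoyd}, and HiCert \cite{hicert} extends certified detection to samples with inconsistent mutants. PatchCleanser \cite{pc} introduced double masking for recovery. Later work improves its efficiency \cite{cure}, trains the base model for it \cite{saha,saxena}, or transfers it to robot policies \cite{vla}. IBCD \cite{ibcd} runs double masking repeatedly with shrinking masks to estimate the patch size, without nesting the recovered labels. CertMask \cite{certmask} reports higher accuracies from a single round, and identifies the benign label by its receiving a prescribed number of votes. In our threat model the attacker controls the label of every mutant that leaves the patch visible, and can change that count, so the guarantees are not comparable. Post-deployment certification is due to Yatsura et al.\ \cite{yatsura}. The closest work to ours is MRCert \cite{mrcert}, whose formulation we follow.

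Three general ideas used here are known. That certified neighborhoods with different labels must be disjoint is the packing argument of coding theory, applied to robust classification by Tram\`er \cite{tramer}. Showing tightness through a worst-case base model that matches the observations appears in \cite{cohen}. Spending one level of recursion per fault recalls the Byzantine agreement algorithm of \cite{lsp}. We know of no earlier use of the nested conditions \eqref{eq:c}, and of no earlier counterpart of Lemma~\ref{lem:exchange} or Thm.~\ref{thm:opt}.

\section{Conclusion}
Nested double masking gives post-deployment certificates for any number of patches and strictly strengthens both theorems of MRCert. For mask sets with private pixels, no black-box defender can enlarge its set of certificates. Measuring the gain on trained models remains open, as does an efficient defender with the property in Thm.~\ref{thm:opt}(a) for all covering mask sets.

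\clearpage
\appendix
\begin{center}\Large Supplementary Document\end{center}

\section{Formal Proof}\label{app:proof}
When $\M$ has private pixels, we fix one for each mask and write $Z(S)$ for the private pixels of the masks in $S$. The set $Z(S)$ lies in a union of $|S|$ patch regions. A set $U$ of masks ablates all of $Z(S)$ if and only if $U\supseteq S$.

\begin{proof}[\textbf{Proof of Property~\ref{prop:conflict}}]
Take a set $S$ of three masks and labels $y\ne z$. Put $f(u)=y$ if $u$ has value $1$ at some pixel of $Z(S)$, and $f(u)=z$ otherwise. The all-ones image $x$ is 2-consistent with $y$. The image $x^*$ obtained from $x$ by setting $Z(S)$ to zero is 4-consistent with $z$. Now set just one pixel of $Z(S)$ to zero in $x$. The result lies in $\A(x)\cap\A^2(x^*)$, so it would need both labels.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:list}}]
(i) Use induction on $k$, the case $k=0$ being immediate. For $k\ge1$, either $f_k(u)=f(u)$ or there is a $k$-witness $m$. In the latter case, taking $e=m$ gives $f_k(u)=f_{k-1}(u_m)$, and the induction hypothesis applies to $u_m$.

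(ii) Use induction on $t$, the case $t=0$ being immediate. Let $t\ge1$ and fix $e\in\M$. For every $R$ with $|R|\le t-1$,
\[
f_{k-t}\big((u_{m_1e})_{\{m_2,\dots,m_t\}\cup R}\big)=f_{k-t}\big(u_{W\cup R\cup\{e\}}\big)=y.
\]
The induction hypothesis, with $k-1$ and $t-1$, gives $f_{k-1}(u_{m_1e})=y$. Since $e$ was arbitrary, $m_1$ is a $k$-witness for $y$ at $u$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exchange}}]
We first treat a single mask.

\smallskip
\emph{Claim. If $m$ is essential for $y$ at $u$ and $f_k(u)=y$, then $k\ge1$ and $m$ is a $k$-witness for $y$ at $u$.}

\smallskip
We use induction on $k$, for all $u$ at once. Since $m$ is essential, $f(u)\ne y$. So the case $k=0$ cannot occur, and for $k\ge1$ there is a $k$-witness $d$ for $y$ at $u$. If $d=m$, we are done. Suppose $d\ne m$.

For each $e\ne m$, the mask $m$ is still essential for $y$ at $u_{de}$, and $f_{k-1}(u_{de})=y$. The induction hypothesis gives $k\ge2$ and
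\begin{equation}\label{eq:four}
f_{k-2}(u_{deme'})=y\qquad\text{for all $e\ne m$ and all $e'$.}
\end{equation}
The choice $e=m$ produces the same mutant $u_{dme'}$ as the permitted choice $e=d$. So \eqref{eq:four} holds for all $e$ and $e'$. This says that, for every $e$, the mask $d$ is a $(k-1)$-witness for $y$ at $u_{me}$. Hence $f_{k-1}(u_{me})=y$ for every $e$, which proves the claim.

\smallskip
Now let $W=\{m_1,\dots,m_t\}$ and $|R|\le t$. Write $R\setminus W=\{e_1,\dots,e_j\}$ with $j\le t$, and put $e_i=m_i$ for $j<i\le t$. Define $u^0=u$ and $u^i=(u^{i-1})_{m_ie_i}$. The mask $m_i$ differs from all of $m_1,e_1,\dots,m_{i-1},e_{i-1}$, so it is essential for $y$ at $u^{i-1}$. Applying the claim for $i=1,\dots,t$ in turn gives $k\ge i$ and $f_{k-i}(u^i)=y$. Finally, $u^t=u_{W\cup R}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sound}}]
A sample in $\A^s(x)$ is reached from $x$ by $s$ single-patch steps. So it suffices to show that $c_r(x,y)$ implies $c_{r-1}(x',y)$ for $x'\in\A(x)$. Let $a$ be a mask that covers the patch. Then $x'_U=x_U$ whenever $a\in U$.

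\emph{Case 1: $r=1$.} For every $e\ne a$, we have $f_{N-1}(x'_{ae})=f_{N-1}(x_{ae})=y$. Hence $g(x')=y$ by \eqref{eq:g}.

\emph{Case 2: $r\ge2$.} Let $r\le|S|\le2r-2$. We must show $f_{N-r+1}(x'_S)=y$. If $a\notin S$, put $m=a$. Otherwise, let $m$ be any mask outside $S$, which exists because $n>2N$. For every $e$, the set $U=S\cup\{m,e\}$ contains $a$ and satisfies $r+1\le|U|\le2r$. Therefore $f_{N-r}(x'_U)=f_{N-r}(x_U)=y$. So $m$ is an $(N-r+1)$-witness for $y$ at $x'_S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dom}}]
Put $t=|W|\le N-r$. Let $|S|\le2r$ and $|R|\le t$. By Lemma~\ref{lem:list}(i), there is a set $R'$ with $|R'|\le N-r-t$ and
\[
f_{N-r-t}(x_{S\cup W\cup R})=f\big((x_W)_{S\cup R\cup R'}\big).
\]
The right side equals $y$, because $|S\cup R\cup R'|\le 2r+t+(N-r-t)=N+r$. Lemma~\ref{lem:list}(ii), applied to $u=x_S$, now gives $f_{N-r}(x_S)=y$.
\end{proof}

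\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Suppose $c_{N-1}(x,y)$ fails. Then $f_1(x_S)=z\ne y$ for some $S$ with $N\le|S|\le2N-2$. Since $f(x_S)=y$, the label $z$ has a 1-witness $m$ at $x_S$. The set $W=S\cup\{m\}$ satisfies $f(x_{W\cup\{e\}})=z$ for all $e$. Taking $e=m$ gives $f(x_W)=z$, so consistency forces $|W|=2N-1$. Thus $W$ is a blocker.

Conversely, let $W$ be a blocker with label $z$. Pick $m\in W$ and put $S=W\setminus\{m\}$. Then $m$ is a 1-witness for $z$ at $x_S$, and $|S|=2N-2\ge N$. So $c_{N-1}(x,y)$ fails.
\end{proof}

This proof does not use the value $f(x)$. So Lemma~\ref{lem:block} and Thm.~\ref{thm:opt}(c) also apply to samples that satisfy PatchCleanser's original condition, which omits the unmasked image.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rival}}]
Let $Q$ consist of $x$ and the finitely many images queried while certifying $x$ under $f$. For each pixel $i\in Z$, choose a value $v_i\in(0,1]$ that no image in $Q$ has at $i$. Call an image \emph{marked} if it has value $v_i$ at some $i\in Z$. Let $f^*$ equal $z$ on marked images and $f$ on all others. Let $x^*$ have value $v_i$ at each $i\in Z$ and agree with $x$ elsewhere.

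If $U$ ablates all of $Z$, then $x^*_U=x_U$ and this image is unmarked. Otherwise, $x^*_U$ is marked. This proves \eqref{eq:rival}.

No image in $Q$ is marked. So the certification procedure runs identically on $x$ under $f^*$ and again issues $(y,r)$. The recovery function for $f^*$ therefore equals $y$ on $\A^r(x)$. Let $Z\subseteq p_1\cup\dots\cup p_{r+b}$. The image that agrees with $x^*$ on $p_1\cup\dots\cup p_r$ and with $x$ elsewhere lies in $\A^r(x)\cap\A^b(x^*)$. Its recovered label is $y\ne z$. Hence the certificate $(z,b)$ at $x^*$ would be false, and it is not issued.
\end{proof}

Continuous pixel values are needed only to choose the $v_i$. The proof also works for quantized images whenever a nonzero value stays unused at each pixel of $Z$. For 8-bit images this holds if only mutants of $x$ are queried.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
We apply Lemma~\ref{lem:rival} with $Z=Z(S)$ for suitable sets $S$. Equation \eqref{eq:rival} then reads
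\begin{equation}\label{eq:table}
f^*(x^*_U)=f(x_U)\ \text{ if }U\supseteq S,\qquad f^*(x^*_U)=z\ \text{ otherwise.}
\end{equation}
Let $f^*_k$ be the nested classifiers built from $f^*$. A nested prediction at an image depends only on the base predictions on that image's mutants. Hence
\begin{equation}\label{eq:same}
f^*_k(x^*_U)=f_k(x_U)\qquad\text{for all $k$ and all }U\supseteq S.
\end{equation}

\emph{Part (a).} Suppose $D$ issues $(y,r)$ at $x$ under $f$, and NestCert does not. In each case below, we show that NestCert issues $(z,b)$ at the rival $x^*$ under $f^*$. Then $D$ issues it too, contradicting Lemma~\ref{lem:rival}.

\emph{Case 1: $r>N$.} We may take $r=N+1$. Choose $b=N$, any $z\ne y$, and any $S$ of size $2N+1$. By \eqref{eq:table}, $x^*$ is $2N$-consistent with $z$. So NestCert issues $(z,N)$ at $x^*$.

\emph{Case 2: $r\le N$.} Since $c_r(x,y)$ fails, there is a set $S$ with
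\[
|S|=r+b,\qquad 1\le b\le r,\qquad z:=f_{N-r}(x_S)\ne y.
\]
Apply Lemma~\ref{lem:rival} with these $S$, $b$ and $z$. It suffices to show that $f^*_{N-b}(x^*_U)=z$ whenever $|U|\le2b$.

Suppose instead that $f^*_{N-b}(x^*_U)=z'\ne z$, and put $t=|S\setminus U|$. By \eqref{eq:table}, each mask in $S\setminus U$ is essential for $z'$ at $x^*_U$ under $f^*$. Lemma~\ref{lem:exchange} and \eqref{eq:same} give $t\le N-b$ and
\begin{equation}\label{eq:forced}
f_{N-b-t}(x_{S\cup U\cup R})=z'\qquad\text{whenever }|R|\le t.
\end{equation}
Put $t'=t-(r-b)$. Since $|U\cap S|=r+b-t$, we have
\[
0\le|U\setminus S|\le 2b-(r+b-t)=t'\le t,\qquad (N-r)-t'=N-b-t\ge0.
\]
List the masks of $U\setminus S$, and pad the list to length $t'$ with copies of a mask in $S$. By \eqref{eq:forced}, this list satisfies the hypothesis of Lemma~\ref{lem:list}(ii) for $u=x_S$, $k=N-r$ and the label $z'$. So $f_{N-r}(x_S)=z'$, contradicting the definition of $z$.

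\emph{Part (b).} Suppose $D$ issues $(y,N)$ at $x$ and $c_N(x,y)$ fails. Then $f(x_S)=z\ne y$ for some $S$ with $|S|=N+b$ and $1\le b\le N$. Apply Lemma~\ref{lem:rival} with $r=N$. The only superset of $S$ of size at most $N+b$ is $S$ itself. So by \eqref{eq:table}, $x^*$ is $(N+b)$-consistent with $z$. By assumption $D$ issues $(z,b)$ at $x^*$, a contradiction.

\emph{Part (c).} Suppose $D$ issues $(y,N-1)$ at such a sample $x$ and $c_{N-1}(x,y)$ fails. Lemma~\ref{lem:block} gives a blocker $S$ with a label $z\ne y$. Apply Lemma~\ref{lem:rival} with $r=N-1$ and $b=N$, noting that $|S|=r+b$. Every superset of $S$ of size at most $2N$ has the form $S\cup\{e\}$. So by \eqref{eq:table}, $x^*$ is $2N$-consistent with $z$. By assumption $D$ issues $(z,N)$ at $x^*$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Property~\ref{prop:random}}]
For every $m$ we have $f(x_m)=y$. So (M1) holds with a given $m$ only if all $\binom{n-1}2+\binom{n-1}3=\binom n3$ mutants of order three or four that contain $m$ have label $y$. A union bound over $m$ gives the first estimate. A given set of three masks is a blocker only if $n-2$ specific mutants are all mislabeled. A union bound over these sets, together with Lemma~\ref{lem:block}, gives the second.
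\end{proof}

\section{The Subtlety in the Design of NestCert}
\emph{The fallback in the inner rounds.} When there is no witness, $f_k$ returns $f(u)$ rather than $f_{k-1}(u)$. Any label other than $f(u)$ must then have a witness in the current round. This is the first step in the proof of Lemma~\ref{lem:exchange}.

\emph{Repeated masks in the inner rounds.} The test in \eqref{eq:fk} includes $e=m$. A round can therefore only return a base prediction that needs at most one extra mask per round, not two. This is Lemma~\ref{lem:list}(i), and it is why (M1) survives dissent among fourth-order mutants.

\emph{The outermost round.} The test in \eqref{eq:g} excludes $e=m$, which allows $c_r$ to ignore sets of at most $r$ masks. The fallback in \eqref{eq:g} is used in no proof. It can be replaced by any classifier, including MRCert's recovery function.

\section{Extension of NestCert to Arbitrary Covering Mask Sets}\label{app:general}
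Without private pixels, several masks may jointly remove a patch that none of them removes alone. We account for this by indexing the outer round with patch regions.

For each $p\in\PP$, fix a mask $a(p)$ that covers it. For $p,q\in\PP$, let $V(p,q)$ be the family of sets of at most four masks that together ablate $p\cup q$. Define
\begin{align*}
H_{pq}(u)&:=\begin{cases}
y&\text{if }\exists m\in\M\text{ such that }f(u_S)=y\text{ for all }S\in V(p,q)\text{ containing }m,\\
f(u_{a(p)a(q)})&\text{if there is no such }y,
\end{cases}\\[1ex]
\tilde g(u)&:=\begin{cases}
y&\text{if }\exists p\in\PP\ \forall q\in\PP,\ H_{pq}(u)=y,\\
f(u)&\text{if there is no such }y.
\end{cases}
\end{align*}
The defender $\widetilde D$ recovers labels with $\tilde g$. It issues $(y,1)$ at $x$ if $H_{pq}(x)=y$ for all $p,q\in\PP$. It issues $(y,2)$ if $x$ is 4-consistent with $y$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
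\emph{The definitions are unambiguous.} Two witnesses $m,m'$ in the definition of $H_{pq}$ share the set $\{m,m',a(p),a(q)\}\in V(p,q)$, so their labels agree. Also $H_{pq}=H_{qp}$. Hence two witnesses $p,p'$ in the definition of $\tilde g$ both have the label $H_{pp'}(u)$.

\emph{Soundness, (M1) and (M2).} The value $H_{pq}(u)$ does not depend on the pixels of $u$ in $p\cup q$. Suppose $H_{pq}(x)=y$ for all $p,q$, and let $x'$ differ from $x$ only inside some region $p$. Then $H_{pq}(x')=y$ for all $q$, so $\tilde g(x')=y$. Thus the certificates of radius one are true.

If $x_m$ is 3-consistent with $y$, then $m$ is a witness for $H_{pq}(x)=y$ for all $p,q$. This gives (M1). Now let $x$ be 4-consistent with $y$, and let $x'$ differ from $x$ only inside $p$. Then $x'_{a(p)}=x_{a(p)}$ is 3-consistent with $y$, so $x'$ receives $(y,1)$. This gives (M2), and shows that the certificates of radius two are true.

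\emph{Optimality.} Let $x$ be 2-consistent with $y$, and let $D$ keep (M1) and issue $(y,1)$ at $x$. Suppose that $H_{pq}(x)=z\ne y$ for some $p,q$. The fallback value $f(x_{a(p)a(q)})$ is $y$, so $z$ has a witness $m$. Apply Lemma~\ref{lem:rival} with $r=b=1$ and $Z=p\cup q$.

Consider any set $U$ of at most four masks that contains $m$. If $U\in V(p,q)$, then $f^*(x^*_U)=f(x_U)=z$. Otherwise, $f^*(x^*_U)=z$ by the second line of \eqref{eq:rival}. So $x^*_m$ is 3-consistent with $z$ under $f^*$. By (M1), $D$ issues $(z,1)$ at $x^*$, contradicting Lemma~\ref{lem:rival}. Hence $H_{pq}(x)=y$ for all $p,q$, and $\widetilde D$ issues $(y,1)$ at $x$.
\end{proof}

\end{document}
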